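\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\RoA}{\mathcal{Z}_{\mathrm{RoA}}}

\title{A one-vector proof of a robust local stability condition\\ for bilinear Koopman models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koopman liftings describe nonlinear control systems by bilinear models with an error term.
For discrete-time models whose error obeys a finite-gain bound on a given ellipsoid, Strässer, Berberich, and Allgöwer showed that a linear matrix inequality yields a locally stabilizing feedback.
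Their proof uses a linear fractional representation, a Schur complement, the dualization lemma, and the S-procedure.
In this paper, we prove the same theorem by evaluating the matrix inequality at one explicit vector.
The value is the decrease of the Lyapunov function plus two nonpositive terms, whose signs follow from the Cauchy--Schwarz inequality and from expanding one square.
The proof is self-contained, keeps the matrix inequality, the controller, and the region of attraction unchanged, and gives an explicit exponential rate for the lifted state.
A scalar example illustrates the computation.
\end{abstract}

\section{Introduction}\label{sec:introduction}
A controller designed from data has to tolerate the error of the model on which it is based.
For nonlinear systems, such models are often obtained from the Koopman operator \citep{koopman1931} by extended dynamic mode decomposition (EDMD) \citep{williams2015}.
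For control-affine dynamics, this leads to the problem of stabilizing a bilinear system with an additive error; see \citet{overview2026} for a survey.

One approach regards the state in the bilinear term as an uncertainty confined to an ellipsoid.
In this way, \citet{khlebnikov2018} derives linear matrix inequality (LMI) conditions for discrete-time bilinear systems from the lemma of \citet{petersen1987}.
The same lemma is combined with Schur complements for error-free Koopman models in \citet{sinha2022}, and for perturbed continuous-time models in \citet{lin2025}.

The result studied here is the main theorem of \citet[Sec.~4.2]{sba2023a}.
It states that a single LMI guarantees local asymptotic stability of a discrete-time bilinear model for all errors with a given finite gain on an ellipsoid, which need not be centered at the origin.
The central step of its proof is the dualization lemma \citep[Lm.~4.9]{scherer2000}.
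The design has since been developed for, e.g.,
multiple inputs and gain scheduling \citep{sba2023b},
sum-of-squares conditions \citep{sba2025},
continuous time \citep{sswba2025},
and set-membership models \citep{xie2026}.
The three discrete-time works in this list again argue by Schur complements and dualization.

In this paper, we give a direct proof of this theorem.
From the current state and its successor we build one vector, and we insert it into the LMI as it stands.
Multiplying out yields the Lyapunov inequality.
The complete argument consists of Lemma~\ref{lem:sign} and the proof of Theorem~\ref{thm:main}, and it invokes no result from robust control.
The LMI, the controller, and the Lyapunov function are those of \citet{sba2023a}, and the two elementary estimates we use are classical (see Remark~\ref{rem:comparison}).
Our contribution is the choice of the vector, which, to our knowledge, has not been used to prove this theorem or its extensions.

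\emph{Outline:}
Section~\ref{sec:koopman} recalls how the bilinear model arises.
Section~\ref{sec:model} lists the assumptions and proves a sign property of the ellipsoid.
The stability proofs are given in Section~\ref{sec:stability}, followed by an example in Section~\ref{sec:example} and a summary in Section~\ref{sec:conclusion}.

\emph{Notation:}
The Euclidean norm is $\|\cdot\|$, and $(a,b,\ldots)$ is the column vector obtained by stacking $a,b,\ldots$.
For symmetric matrices, $\succ0$ and $\prec0$ mean positive and negative definiteness, and $\lambda_{\min}$, $\lambda_{\max}$ are the extreme eigenvalues.
We use $I$ for identity matrices and $\otimes$ for Kronecker products.

\section{Koopman lifting}\label{sec:koopman}
The underlying plant is
\begin{equation}\label{eq:nonlinear}
    x_{k+1}=f(x_k)+g(x_k)u_k,\qquad f(0)=0,
\end{equation}
where $u_k\in\R$ and the state evolves in a set $\cX\subseteq\R^n$ containing the origin.
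In the Koopman approach, one chooses a vector of observables $\Phi:\cX\to\R^N$ and follows the lifted state $z_k=\Phi(x_k)$.
Given $A,B_1\in\R^{N\times N}$ and $B_0\in\R^N$, we can write
\begin{equation}\label{eq:bilinear}
    z_{k+1}=Az_k+u_k(B_0+B_1z_k)+\varepsilon_k,
\end{equation}
where this equation defines the error $\varepsilon_k$.
In applications the three matrices are fitted by EDMD, but below they are arbitrary.

\section{Bilinear model on an ellipsoid}\label{sec:model}
We first fix the setting of \citet{sba2023a} in Section~\ref{sec:setting}.
In Section~\ref{sec:sign}, we then prove the only auxiliary fact that we need.

\subsection{Problem setting}\label{sec:setting}
Consider an invertible symmetric matrix of size $N+1$ and its inverse,
\[
    \Pi=\begin{bmatrix}Q_z&S_z\\S_z^\top&R_z\end{bmatrix},
    \qquad
    \Pi^{-1}=\begin{bmatrix}\tilde Q_z&\tilde S_z\\\tilde S_z^\top&\tilde R_z\end{bmatrix},
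\]
where $Q_z\prec0$ is of size $N$ and $R_z>0$ is a scalar. It defines the ellipsoid
\[
    \cZ=\{z\in\R^N\mid (z,1)^\top\Pi\,(z,1)\geq0\}.
\]

\begin{assum}\label{ass:zero}
The origin is a zero of $\Phi$, and it is the only one.
\end{assum}

\begin{assum}\label{ass:gain}
For a given $L_\varepsilon\geq0$, the closed-loop error obeys $\|\varepsilon_k\|\leq L_\varepsilon\|z_k\|$ whenever $z_k\in\cZ$.
\end{assum}

Assumption~\ref{ass:gain} is the finite-gain bound in the form in which \citet{sba2023a} use it in their proof.
Their printed version, $\|\varepsilon_k\|\leq L_\varepsilon\|z\|$ for all $z\in\cZ$, implies it and is therefore covered as well.
We need Assumption~\ref{ass:zero} only to return from~\eqref{eq:bilinear} to~\eqref{eq:nonlinear}.

\subsection{A sign property}\label{sec:sign}
The ellipsoid is defined by $\Pi$, whereas the LMI contains $\Pi^{-1}$. The following lemma connects the two.

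\begin{lem}\label{lem:sign}
If $z\in\cZ$ and $v\in\R^{N+1}$ is orthogonal to $e=(z,1)$, then $v^\top\Pi^{-1}v\leq0$.
\end{lem}
\begin{proof}
Let $t$ be the last entry of $\Pi^{-1}v$. Then the last entry of $d=\Pi^{-1}v-te$ is zero, so $Q_z\prec0$ gives
\[
    0\geq d^\top\Pi d=v^\top\Pi^{-1}v-2t\,v^\top e+t^2\,e^\top\Pi e\geq v^\top\Pi^{-1}v.\qedhere
\]
\end{proof}

\section{Closed-loop stability from one vector}\label{sec:stability}
Section~\ref{sec:nominal} shows the idea for the error-free model.
Section~\ref{sec:robust} proves the main theorem and does not depend on Section~\ref{sec:nominal}.
Throughout, for $P=P^\top\succ0$ of size $N$ and $c>0$, we write
\[
    V(z)=z^\top P^{-1}z,\qquad \RoA=\{z\in\R^N\mid V(z)\leq c\}.
\]

\subsection{The nominal bilinear system}\label{sec:nominal}
For $\varepsilon_k=0$, the design condition reads as follows.

\begin{thm}[{\citealp[Sec.~4.1]{sba2023a}}]\label{thm:nominal}
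Let $P\succ0$ and $y\in\R^N$ satisfy
\[
    M_0:=\begin{bmatrix}
        P+B_1\tilde Q_zB_1^\top&-B_1\tilde S_z&AP+B_0y^\top\\
        -\tilde S_z^\top B_1^\top&\tilde R_z&y^\top\\
        PA^\top+yB_0^\top&y&P
    \end{bmatrix}\succ0,
\]
and let $c>0$ be such that $\RoA\subseteq\cZ$.
Under the feedback $u=y^\top P^{-1}z$, the origin of~\eqref{eq:bilinear} with $\varepsilon_k\equiv0$ is asymptotically stable and attracts every $z_0\in\RoA$.
\end{thm}
\begin{proof}
Let $z\in\cZ$ have the successor $z_+=Az+u(B_0+B_1z)$. Put
\[
    p=P^{-1}z_+,\qquad s=p^\top B_1z,\qquad \xi=(p,\,s,\,-P^{-1}z),\qquad v=(B_1^\top p,\,-s).
\]
Multiplying out gives
\[
    \xi^\top M_0\xi=V(z_+)+V(z)-2\bigl[p^\top(Az+B_0u)+su\bigr]+v^\top\Pi^{-1}v.
\]
The choice of $s$ does two things: it turns the bracket into $p^\top z_+=V(z_+)$, and it makes $v$ orthogonal to $(z,1)$.
By Lemma~\ref{lem:sign},
$V(z)-V(z_+)\geq\xi^\top M_0\xi\geq\lambda_{\min}(M_0)\|P^{-1}z\|^2$.
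Hence $\RoA$ is invariant, and $V$ decays geometrically along the trajectories in it.
\end{proof}

\subsection{The perturbed system and the nonlinear system}\label{sec:robust}
The error adds one block row and column to the LMI and, accordingly, one block to the vector.
The next statement is the main theorem of \citet{sba2023a}, supplemented by an explicit rate.

\begin{thm}\label{thm:main}
Let $P\succ0$, $y\in\R^N$, and $\tau>0$ satisfy
\begin{equation}\label{eq:lmi}
    M:=\begin{bmatrix}
        P+B_1\tilde Q_zB_1^\top-\tau I&-B_1\tilde S_z&0&AP+B_0y^\top\\
        -\tilde S_z^\top B_1^\top&\tilde R_z&0&y^\top\\
        0&0&\tau I&L_\varepsilon P\\
        PA^\top+yB_0^\top&y&L_\varepsilon P&P
    \end{bmatrix}\succ0,
\end{equation}
and let $c>0$ be such that $\RoA\subseteq\cZ$.
Apply the feedback $u=y^\top P^{-1}z$ to~\eqref{eq:bilinear}, and suppose Assumption~\ref{ass:gain} holds.
Then every trajectory with $z_0\in\RoA$ remains in $\RoA$ and satisfies
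\begin{equation}\label{eq:rate}
    V(z_k)\leq(1-\delta)^kV(z_0),
    \qquad
    \delta=\frac{\lambda_{\min}(M)}{\lambda_{\max}(P)}\in(0,1].
\end{equation}
In particular, the origin is asymptotically stable and attracts every $z_0\in\RoA$.
\end{thm}
\begin{proof}
Consider one step $z_+=Az+u(B_0+B_1z)+\varepsilon$ with $z\in\cZ$, $z\neq0$, and $\|\varepsilon\|\leq L_\varepsilon\|z\|$. Put
\[
    p=P^{-1}z_+,\qquad s=p^\top B_1z,\qquad r=\frac{\|p\|}{\|z\|}\,z,\qquad q=P^{-1}z,
\]
and let $\xi=(p,s,r,-q)$ and $v=(B_1^\top p,-s)$.
Since $Pq=z$ and $y^\top q=u$, multiplying out gives
\begin{align*}
    \xi^\top M\xi
    ={}&p^\top Pp+q^\top Pq+v^\top\Pi^{-1}v+\tau\bigl(\|r\|^2-\|p\|^2\bigr)\\
    &-2\bigl[p^\top(Az+B_0u)+su\bigr]-2L_\varepsilon r^\top z.
\end{align*}
The first two terms are $V(z_+)$ and $V(z)$, the term with $\tau$ vanishes, and the square bracket equals $p^\top(z_+-\varepsilon)=V(z_+)-p^\top\varepsilon$. Thus
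\begin{equation}\label{eq:identity}
    \xi^\top M\xi=V(z)-V(z_+)+v^\top\Pi^{-1}v+2\bigl(p^\top\varepsilon-L_\varepsilon\|p\|\|z\|\bigr).
\end{equation}
Here $v^\top\Pi^{-1}v\leq0$ by Lemma~\ref{lem:sign}, because $v^\top(z,1)=p^\top B_1z-s=0$.
The last term is nonpositive by the Cauchy--Schwarz inequality. Therefore
\[
    V(z)-V(z_+)\geq\xi^\top M\xi\geq\lambda_{\min}(M)\|q\|^2\geq\delta\,q^\top Pq=\delta V(z).
\]
So $0\leq V(z_+)\leq(1-\delta)V(z)$, which also shows $\delta\leq1$.
The same bound holds for $z=0$, since then $u$, $\varepsilon$, and $z_+$ vanish.
As $\RoA\subseteq\cZ$, induction on $k$ gives $z_k\in\RoA$ and~\eqref{eq:rate}.
Finally,~\eqref{eq:rate} implies
\begin{equation}\label{eq:norm}
    \|z_k\|\leq\kappa\,(1-\delta)^{k/2}\|z_0\|,\qquad\kappa=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)},
\end{equation}
which proves stability and convergence.
\end{proof}

\begin{rem}\label{rem:comparison}
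The original proof starts from a linear fractional representation of the closed loop.
It takes a Schur complement of~\eqref{eq:lmi} and factors the result through an indefinite matrix of size $5N+1$.
It then applies the dualization lemma, which rests on an inertia count and requires a basis of an orthogonal complement, and it removes the multipliers from the resulting inequality by the S-procedure.
Identity~\eqref{eq:identity} replaces this chain, and no intermediate matrix inequality is formed.

All that remains of duality is Lemma~\ref{lem:sign}, which involves neither the dynamics nor the LMI.
That lemma is classical: it is the orthogonal case of the reverse Cauchy--Schwarz inequality for forms with one positive direction \citep[cf.][]{aczel1956}, and it is also a special case of the dualization lemma.
Aligning $r$ with $z$ is the usual worst-case choice for a norm-bounded uncertainty, familiar from the lemma of \citet{petersen1987}.
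\end{rem}

\begin{rem}\label{rem:multi}
The proof also covers $m$ inputs, i.e., $z_+=Az+B_0u+\sum_{j=1}^m u_jB_jz+\varepsilon$ with $B_0,y\in\R^{N\times m}$, for the multipliers of \citet{sba2023b}.
In~\eqref{eq:lmi}, replace $B_1$ by $[B_1\ \cdots\ B_m]$ and $\tilde Q_z,\tilde S_z,\tilde R_z$ by $\Lambda\otimes\tilde Q_z$, $\Lambda\otimes\tilde S_z$, $\Lambda\otimes\tilde R_z$, where $\Lambda\succ0$ is of size $m$.
Take $s\in\R^m$ with $s_j=p^\top B_jz$, and let $v_j=(B_j^\top p,-s_j)$.
The only change in~\eqref{eq:identity} is that $v^\top\Pi^{-1}v$ becomes
\[
    \sum_{i,j}\Lambda_{ij}\,v_i^\top\Pi^{-1}v_j=\sum_l w_l^\top\Pi^{-1}w_l,
    \qquad w_l=\sum_j(\Lambda^{1/2})_{lj}\,v_j.
\]
Each $w_l$ is orthogonal to $(z,1)$, so the sum is nonpositive by Lemma~\ref{lem:sign}.
\end{rem}

For completeness, we also prove the consequence for the nonlinear system, which \citet{sba2023a} state without proof.
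We spell out the continuity of $\Phi$, which is implicit there because $\Phi$ is differentiated, and we read their hypothesis on $\Phi^{-1}$ as continuity at the lifted origin.

\begin{cor}\label{cor:nonlinear}
In addition to the hypotheses of Theorem~\ref{thm:main}, let Assumption~\ref{ass:zero} hold, let $\Phi$ be injective, and let $\Phi$ and $\Phi^{-1}:\Phi(\cX)\to\cX$ be continuous at the origin.
Under $u=y^\top P^{-1}\Phi(x)$, the origin of~\eqref{eq:nonlinear} is asymptotically stable and attracts every $x_0$ with $\Phi(x_0)\in\RoA$.
\end{cor}
\begin{proof}
If $\Phi(x_0)\in\RoA$, then $\Phi(x_k)\to0$ by~\eqref{eq:norm}, and hence $x_k\to\Phi^{-1}(0)=0$.
Given $\eta>0$, choose $\gamma>0$ such that $\|\Phi(x)\|<\gamma$ implies $\|x\|<\eta$.
All sufficiently small $x_0$ satisfy $\Phi(x_0)\in\RoA$ and $\kappa\|\Phi(x_0)\|<\gamma$.
For these,~\eqref{eq:norm} gives $\|x_k\|<\eta$ for all $k\geq0$.
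\end{proof}

\section{Numerical example}\label{sec:example}
We evaluate~\eqref{eq:identity} for an open-loop unstable system that is small enough to be checked by hand,
\[
    x_{k+1}=2x_k-\frac{x_k}{5(1+x_k^2)}+(10+x_k)u_k.
\]
With $\Phi(x)=x$ and the rational term as the error, we have $A=2$, $B_0=10$, $B_1=1$, and $L_\varepsilon=1/5$.
We choose the off-center region $\cZ=[-1,3]$ together with $P=10$, $y=-2$, and $\tau=2$, namely
\[
    \Pi=\frac14\begin{bmatrix}-1&1\\1&3\end{bmatrix},\qquad
    \Pi^{-1}=\begin{bmatrix}-3&1\\1&1\end{bmatrix},\qquad
    M=\begin{bmatrix}5&-1&0&0\\-1&1&0&-2\\0&0&2&2\\0&-2&2&10\end{bmatrix}.
\]
The leading principal minors of $M$ are $5$, $4$, $8$, and $24$.
Hence Theorem~\ref{thm:main} with $c=1/10$ shows that $u=-x/5$ stabilizes the origin on $\RoA=[-1,1]$.
At $z=1$, we find $\varepsilon=-0.1$, $z_+=-0.3$, and $\xi=(-0.03,-0.03,0.03,-0.1)$, and~\eqref{eq:identity} reads
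\[
    \underbrace{0.0814}_{\xi^\top M\xi}
    =\underbrace{0.0910}_{V(z)-V(z_+)}
    +\underbrace{(-0.0036)}_{v^\top\Pi^{-1}v}
    +\underbrace{(-0.0060)}_{\text{error term}}.
\]

\section{Conclusion}\label{sec:conclusion}
We gave a self-contained proof of the local stabilization theorem of \citet{sba2023a} for discrete-time bilinear models with a finite-gain error.
The proof evaluates their LMI at one vector built from two consecutive states and discards two nonpositive terms.
It requires no additional hypothesis, provides an explicit decay rate for the lifted state, and carries over to multiple inputs by changing one term.

\end{document}
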